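# Ordered Risks as Bounds on Convex Optimal Values: The Chi-Square Inradius Sets the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered risk minimization replaces an expected cost by a worst-case average over a permutation invariant ambiguity set. Its known guarantee concerns one fixed decision. We determine how far it survives minimization, for convex programs in $d$ variables with a compact domain and a known convex upper bound on the loss. Let $r$ be the radius of the largest Neyman chi-square ball in the closed convex hull of the set. For every sample size, the optimal proxy cost falls below the true optimal value with probability at most $(d+1)/r$, and the constant is best possible. Conversely, every set has a linear program on which this probability is close to one once $d/(r+1)$ is large. At a fixed confidence level and in large samples, the total variation and CVaR calibrations of Coppens and Patrinos stop bounding the optimal value in bounded dimension. For their Kullback–Leibler calibration the critical dimension has order $\log n/\log\log n$. Finally, sets that shrink to the uniform weights in total variation cannot bound the true cost of the minimizer over this class, even for $d=2$.

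## I. Introduction

An optimized sample average is biased downwards. *Distributionally robust optimization* compensates by taking the worst case over reweightings of the sample, and the main design question is which reweightings to allow. Coppens and Patrinos [1] allow any permutation invariant set. They calibrate it with order statistics so that the proxy cost of a fixed decision exceeds its true cost with prescribed probability. They note that this guarantee is point-wise, and present it as a first step towards a finite-sample version of empirical likelihood schemes such as [2].

The point-wise problem has advanced since then. Vlassis and Thomas proved in 2026 that Gaffke's mean bound is valid; see [3] for this result and for the efficiency of the bound. For the optimal value of a stochastic program, the calibrations in [2], [4] are asymptotic. Finite-sample bounds use moment conditions on gradients [5] or complexity measures of the loss class [6]. Mixture arguments bound empirical likelihood statistics under $d$ constraints at a cost of order $d\log n$ [7]. The optimality theorem of [8] concerns large deviation rates. These results do not say which ambiguity sets work for a given sample size and dimension.

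We answer this question for all permutation invariant sets, up to a factor in the dimension that depends only on the confidence level. The answer is governed by the largest chi-square ball inside the set. Sufficiency comes from a sharp inequality that extends the formula for the mean of Pearson's statistic to arbitrary concave families. Necessity comes from linear programs built against the given set.

Section II states the problem. Section III proves the upper bound, and Section IV proves the lower bound. Section V treats the calibrations of [1] and the cost of the minimizer.

*Notation.* Throughout, $n\ge2$ and $m=n-1$. Let $[n]=\{1,\dots,n\}$, let $\Delta^n$ be the probability simplex, and let $\mathbf 1_S$ be the indicator vector of $S\subseteq[n]$, with $\mathbf 1=\mathbf 1_{[n]}$. The average of the entries of $z$ is $\bar z$. We write $y\prec_w z$ if, for every $l\in[n]$, the $l$ largest entries of $y$ sum to at most the sum of the $l$ largest entries of $z$. Standard tools are collected in Appendix A.

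## II. Problem Statement

A *convex program in $d$ variables* consists of:

- a nonempty compact convex set $\Theta$ of dimension at most $d$;
- a random element $\xi$ and a loss $\ell(\theta,\xi)$ that is continuous and convex in $\theta$ and integrable for each $\theta$;
- a continuous convex function $b$ with $\ell(\theta,\xi)\le b(\theta)$.

We call the program *linear* if $\Theta$ is a polytope, $\ell$ is affine in $\theta$ and $b$ is constant. Put
$$L(\theta)=\mathbb E\,\ell(\theta,\xi),\qquad V=\inf_{\Theta}L.$$
The value $V$ is finite because $L$ is finite and convex on a bounded set.

Given iid samples $\xi_1,\dots,\xi_m$, we follow [1] and form the loss vector
$$\boldsymbol\ell(\theta)=\big(\ell(\theta,\xi_1),\dots,\ell(\theta,\xi_m),\,b(\theta)\big)\in\mathbb R^n.$$
An *ambiguity set* is a nonempty permutation invariant set $\mathcal A\subseteq\Delta^n$. It defines
$$\rho_{\mathcal A}(z)=\sup_{\mu\in\mathcal A}\langle\mu,z\rangle,\qquad \widehat V_{\mathcal A}=\min_{\theta\in\Theta}\rho_{\mathcal A}(\boldsymbol\ell(\theta)).$$
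Neither quantity changes when $\mathcal A$ is replaced by its closed convex hull, so we take $\mathcal A$ closed and convex. We study the worst-case failure probability
$$\beta_d(\mathcal A)=\sup\ \mathbb P\big[\widehat V_{\mathcal A}<V\big],$$
where the supremum runs over all convex programs in $d$ variables.

The calibration problem of [1] asks for $\beta_0(\mathcal A)\le\delta$. The requirement $\beta_d(\mathcal A)\le\delta$ is a weak extension to optimized costs. It would follow from a guarantee uniform in $\theta$, or from a guarantee on the true cost of the minimizer. Lower bounds on $\beta_d$ therefore limit those guarantees too.

Define
$$\chi^2(\mu)=\sum_{i=1}^n\frac{(n\mu_i-1)^2}{n\mu_i}=\sum_{i=1}^n\frac1{n\mu_i}-n,\qquad \mathcal B(r)=\{\mu\in\Delta^n:\chi^2(\mu)\le r\},\tag{1}$$
with $\chi^2(\mu)=\infty$ if some weight is zero. Thus $\mathcal B(r)$ is the $\phi$-divergence ball of radius $r/n$ for Neyman's function $\phi(t)=(t-1)^2/t$. The *chi-square inradius* of $\mathcal A$ is
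$$r(\mathcal A)=\sup\{r\ge0:\mathcal B(r)\subseteq\mathcal A\}.$$
By closedness, the supremum is attained when it is finite. It is infinite only for $\mathcal A=\Delta^n$, and that set never fails.

## III. Statistical Framework

We begin with an inequality for random concave functions. Its proof uses the shrinking argument familiar from the analysis of universal portfolios by Blum and Kalai [9]. The ratios $q_i$ are leave-one-out predictive densities in the sense of Geisser and Eddy [10].

**Proposition 1.** *Let $K$ be a nonempty compact convex set of dimension at most $k$. Let $F_1,\dots,F_n:K\to[0,\infty)$ be independent random functions, each continuous, concave and not identically zero. Suppose that $\mathbb EF_i(x)\le1$ for all $i$ and $x$. Then there are positive random variables $q_i$ such that*
$$\mathbb Eq_i\le1\quad\text{and}\quad\sum_{i=1}^n\frac{F_i(y)}{q_i}\le n+k\quad\text{for all }y\in K.\tag{2}$$
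*In particular,*
$$\mathbb E\max_{y\in K}\Big(\sum_{i=1}^n\sqrt{F_i(y)}\Big)^2\le n(n+k).\tag{3}$$

*Proof.* If $K$ is a point, take $q_i=F_i$. Otherwise work in the affine hull of $K$, which we may assume has dimension $k$. By concavity, each $F_i$ is positive on the interior of $K$. Set
$$Z=\int_K\prod_{l}F_l(x)\,dx,\qquad Z_i=\int_K\prod_{l\ne i}F_l(x)\,dx,\qquad q_i=\frac{Z}{Z_i}.$$
Independence and Tonelli's theorem give $\mathbb E[Z\mid F_l,\ l\neq i]\le Z_i$. Hence $\mathbb Eq_i\le1$.

Fix $y\in K$ and $s\in[0,1)$. The map $x\mapsto(1-s)x+sy$ sends $K$ into itself, so
$$(1-s)^{-k}Z\ \ge\ \int_K\prod_iF_i\big((1-s)x+sy\big)\,dx\ \ge\ \int_K\prod_i\big((1-s)F_i(x)+sF_i(y)\big)\,dx.$$
The two outer expressions are smooth in $s$ and agree at $s=0$. Comparing their derivatives there gives
$$kZ\ \ge\ \sum_iF_i(y)Z_i-nZ,$$
which proves (2). By Cauchy–Schwarz, $(\sum_i\sqrt{F_i(y)})^2\le(n+k)\sum_iq_i$ for every $y$, and (3) follows. ∎

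Equality in (3) is attained for every $n$ and $k$. Take $K=\Delta^{k+1}$ and $F_i(x)=x_{\xi_i}/p_{\xi_i}$, where $\xi_1,\dots,\xi_n$ are iid with a positive probability vector $p$. If $N_c$ denotes the count in cell $c$, the maximum is $\sum_cN_c^2/p_c$. Its mean is $n(n+k)$, which is the classical fact that Pearson's statistic has mean $k$.

The reciprocals of the $q_i$ supply the weights that an ambiguity set needs.

**Theorem 2.** *For every ambiguity set with $r(\mathcal A)>0$ and every $d\ge0$,*
$$\beta_d(\mathcal A)\le\frac{d+1}{r(\mathcal A)}.\tag{4}$$
*Moreover, if $d+1\le n(r+2)$, then*
$$\beta_d(\mathcal B(r))\ge1-\exp\Big(-\frac{n-1}{n}\cdot\frac{d+1}{r+2}\Big).\tag{5}$$
*Consequently, for each $d$, no constant factor smaller than one can be inserted in (4).*

*Proof.* Fix $t<V$, so that $t<\min b$. Let
$$K=\{(\lambda\theta,\lambda):\theta\in\Theta,\ \lambda\ge0,\ \lambda(b(\theta)-t)\le1\},$$
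$$F_i(\lambda\theta,\lambda)=1+\lambda\big(t-\boldsymbol\ell_i(\theta)\big),\qquad i\in[n].$$
Perspectives of convex functions are convex. Hence $K$ is a compact convex set of dimension at most $d+1$, and the $F_i$ are concave. They are also continuous, nonnegative, independent and equal to one at the origin. Since $b\ge L>t$, their means are at most one.

Take $q_i$ from Proposition 1 with $k=d+1$, and put $u_i=1/((n+d+1)q_i)$. Evaluating (2) at the origin gives $\sum_iu_i\le1$. Define $\mu\in\Delta^n$ by $\mu_i=u_i$ for $i\le m$, so that $\mu_n\ge u_n$.

For any $\theta$, evaluate (2) at $\lambda=1/(b(\theta)-t)$. There $F_n=0$, so $\sum_i\mu_iF_i=\sum_iu_iF_i\le1$. This says that
$$\langle\mu,\boldsymbol\ell(\theta)\rangle\ge t\qquad\text{for all }\theta\in\Theta.$$
Thus $\widehat V_{\mathcal A}<t$ implies $\mu\notin\mathcal A$, and hence $\chi^2(\mu)>r(\mathcal A)$. On the other hand, (1) gives
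$$\mathbb E\chi^2(\mu)\le\frac{n+d+1}{n}\sum_i\mathbb Eq_i-n\le d+1.$$
Markov's inequality and the limit $t\uparrow V$ prove (4).

For (5), put $p=1/(n(r+2))$. Every $\mu\in\mathcal B(r)$ has all weights larger than $p$, because $(w-1)^2/w>1/w-2$. Let $\xi$ take each value in $[d+1]$ with probability $p$, and the value $0$ otherwise. Take $\Theta=\Delta^{d+1}$, $b=0$ and $\ell(\theta,\xi)=-\theta_\xi$, with $\theta_0=0$. Then $V=-p$. If some sample is nonzero, the corresponding vertex of $\Theta$ has proxy cost below $-p$. This happens with probability $1-(1-(d+1)p)^m$, which gives (5). Letting $n,r\to\infty$ proves the last claim. ∎

## IV. Calibration Problem

Theorem 2 shows that $\mathcal B((d+1)/\delta)$ has failure probability at most $\delta$. We now show that, for large $d$, every set with this property contains a chi-square ball of comparable radius.

If $\mathcal A$ misses a point of $\mathcal B(r)$, some vector $z$ satisfies $\rho_{\mathcal A}(z)<\rho_{\mathcal B(r)}(z)$. We will build a program whose value is at least $\rho_{\mathcal B(r)}(z)$, but in which some decision appears no worse than $z$ on the sample.

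Call $z\in\mathbb R^n$ *$(t,d,\eta)$-realizable* if there is a linear program in $d$ variables with $V\ge t$ such that
$$\mathbb P\big[\boldsymbol\ell(\theta)\prec_wz\text{ for some }\theta\in\Theta\big]\ge1-\eta.$$
We refer to $t$ as the level and to $\eta$ as the error. On this event, $\widehat V_{\mathcal A}\le\rho_{\mathcal A}(z)$ for every ambiguity set. We use two rules.

- **(R1)** If $z$ is $(t,d,\eta)$-realizable, so is every $z'$ with $z\prec_wz'$. Also, $cz+c'\mathbf 1$ is $(ct+c',d,\eta)$-realizable for $c\ge0$ and $c'\in\mathbb R$.
- **(R2)** If $z$ and $z'$ both have nondecreasing entries and are realizable, then so is $z+z'$. The levels, dimensions and errors add.

Rule (R1) follows from transitivity of $\prec_w$ and from rescaling and shifting $\ell$ and $b$. For (R2), add two independent programs in separate variables. The sum of the $l$ largest entries is subadditive, and it is additive on nondecreasing vectors.

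The next three lemmas handle unusually small losses, the upper bound $b$, and moderate losses. In each of them, $\eta\in(0,1)$.

**Lemma 3.** *Let $j\in[m]$, $0<p_1\le\dots\le p_j$ and $h_1,\dots,h_j\ge0$. Then $(-h_1,\dots,-h_j,0,\dots,0)$ is realizable with level $-\sum_ip_ih_i$, dimension $\sum_i\lceil1/(\eta np_i)\rceil$ and error $\eta$.*

*Proof.* Let $\xi$ be uniform on $(0,1]$. For $i\in[j]$, divide
$$\Big(\frac{i-1}{\eta n},\frac{i}{\eta n}\Big]\cap(0,1]$$
into at most $\lceil1/(\eta np_i)\rceil$ cells of positive length at most $p_i$. Give each cell $c$ a variable $\theta_c\ge0$, subject to $\sum_c|c|\theta_c\le\sum_ip_ih_i$. The loss is $-\theta_c$ when $\xi\in c$, and zero outside the cells. Take $b=0$. Then $V=-\sum_ip_ih_i$.

By (A2), with probability at least $1-\eta$, the order statistics satisfy $\xi_{(i)}\le i/(\eta n)$ for all $i\le j$. Since the $p_i$ are nondecreasing, $\xi_{(i)}$ then lies in a cell $c(i)$ of length at most $p_i$. The decision $\theta_c=\sum_{i:c(i)=c}h_i$ is therefore feasible. Up to a permutation, its loss vector is entrywise at most the required vector. ∎

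**Lemma 4.** *For $j\in[m]$, the vector $\mathbf 1_{\{n\}}$ is $(\eta j/(4m),\,j,\,\eta)$-realizable.*

*Proof.* Let $\xi$ take each value in $[j]$ with probability $\eta/(2m)$, and the value $0$ otherwise. Take
$$\Theta=\Big\{\theta\in[0,1]^j:\sum_c\theta_c\ge j/2\Big\},\qquad\ell(\theta,\xi)=\theta_\xi,\qquad b=1,$$
with $\theta_0=0$. Then $V=\eta j/(4m)$. The expected number of observed values in $[j]$ is at most $\eta j/2$. With probability at least $1-\eta$, at least half of these values are therefore unobserved. Their indicator is then feasible and has loss vector $\mathbf 1_{\{n\}}$. ∎

**Lemma 5.** *Let $j\ge128/\eta$ be an integer. If $\bar z=0$ and $\|z\|_2\ge2\sqrt j\,\|z\|_\infty>0$, then $z$ is realizable with level $\eta\sqrt j\,\|z\|_2/(144n)$, dimension $j$ and error $\eta$.*

*Proof.* Let $\xi=(J,Y,Y')$ have independent components. Here $J$ is uniform on $[j]$, and $Y,Y'$ are uniformly chosen entries of $z$. On $\Theta=[0,1]^j$, start with
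$$\ell(\theta,\xi)=\theta_JY+(1-\theta_J)Y',\qquad b=\max_iz_i.$$
Its expected cost is identically zero. Let $S_c$ and $S_c'$ be the sums of $Y_i$ and $Y_i'$ over the samples with $J_i=c$. Choose $\theta_c\in\{0,1\}$ to select the smaller sum, and let $y$ be the resulting loss vector. Then
$$n\bar y=T+b,\qquad T=\sum_{c=1}^j\min(S_c,S_c').$$

Put $\tau^2=2m\,\mathbb EY^2\ge\|z\|_2^2$. The difference $D_c=S_c-S_c'$ is a sum of independent centered terms bounded by $2\|z\|_\infty$. Its variance is $v=\tau^2/j\ge4\|z\|_\infty^2$. Therefore
$$\mathbb ED_c^4\le3v^2+4\|z\|_\infty^2v\le4v^2.$$
Hölder's inequality gives $\mathbb E|D_c|\ge v^{3/2}/(\mathbb ED_c^4)^{1/2}\ge\sqrt v/2$. Hence
$$\mathbb ET=-\tfrac12\sum_c\mathbb E|D_c|\le-\tau\sqrt j/4.$$
Deleting sample $i$ changes $T$ by at most $\max(|Y_i|,|Y_i'|)$, so the Efron–Stein inequality gives $\operatorname{Var}T\le\tau^2$. By Chebyshev's inequality, $T\le-\tau\sqrt j/8$ except with probability at most $64/j\le\eta/2$. Since $b\le\|z\|_2/(2\sqrt j)\le\sqrt j\,\|z\|_2/16$, we then have
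$$\bar y\le-g,\qquad g=\frac{\sqrt j\,\|z\|_2}{16n}.\tag{6}$$

Next apply (A1), with $H=4/\eta$, to both tails of the $2m$ draws $Y_i,Y_i'$. Except with probability at most $\eta/2$, the number of draws on either side of any threshold is at most $8/\eta$ times the corresponding number of entries of $z$. The vector $y$ consists of $m$ of these draws and one copy of $\max_iz_i$. Lemma 12 thus gives
$$y-\bar y\mathbf 1\prec_w(9/\eta)z.\tag{7}$$

Finally, replace $\ell$ by $\eta(\ell+g)/9$, and transform $b$ in the same way. The new value is $\eta g/9$. Under (6) and (7), the new loss vector is $\prec_wz$. ∎

Together, these constructions cover every vector.

**Proposition 6.** *Let $r\ge0$, $\eta\in(0,1)$ and $j=\lceil432^2(r+1)/\eta^2\rceil$. Every $z\in\mathbb R^n$ is realizable with level $\rho_{\mathcal B(r)}(z)$, dimension at most $7j/\eta$ and error $2\eta$.*

*Proof.* Sort $z$ increasingly. Choose $\mu\in\mathcal B(r)$ attaining $\rho_{\mathcal B(r)}(z)$. By rearrangement we may take $\mu$ nondecreasing. Write $w_i=n\mu_i$. Since $1/w\le(w-1)^2/w+2$ and $r\le j$,
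$$\sum_{i\le\min(j,m)}\Big\lceil\frac1{\eta w_i}\Big\rceil\le j+\frac{r+2j}{\eta}\le\frac{4j}\eta.\tag{8}$$
If $j>m$, apply Lemma 3 to $z-z_n\mathbf 1$ with $p_i=\mu_i$ for $i\le m$. Rule (R1) and (8) finish this case.

Suppose that $j\le m$. Write $z=z^-+z^+$, where
$$z_i^-=\min(z_i-z_j,0),\qquad z_i^+=\max(z_i,z_j).$$
Both vectors are nondecreasing. By Lemma 3 and (8), $z^-$ is realizable with level $\langle\mu,z^-\rangle$, dimension at most $4j/\eta$ and error $\eta$.

Let $y$ be $z^+$ with its average subtracted. By (R1) and (R2), it remains to realize $y$ with level $\langle\mu,y\rangle$, dimension at most $3j/\eta$ and error $\eta$. This is trivial if $y=0$, so assume $y\ne0$.

Put $a_i=\sqrt{w_i}-1$. Then $\sum_ia_i^2\le\chi^2(\mu)\le r$ and $w_i-1=2a_i+a_i^2$. Since $\bar y=0$,
$$n\langle\mu,y\rangle\le2\sqrt r\,\|y\|_2+r\|y\|_\infty.\tag{9}$$
Note also that $\sqrt r\le\eta\sqrt j/432$.

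If $\|y\|_2\ge2\sqrt j\,\|y\|_\infty$, the right side of (9) is at most $3\sqrt r\,\|y\|_2\le\eta\sqrt j\,\|y\|_2/144$. Lemma 5 then gives the required level.

Otherwise (9) gives
$$\langle\mu,y\rangle\le\frac{5\sqrt{rj}}n\|y\|_\infty\le\frac{\eta j}{8n}\|y\|_\infty.\tag{10}$$
There are two possibilities.

*The norm is $\|y\|_\infty=y_n$.* Averaging the first $m$ entries gives
$$\frac{y_n}{m}\big(n\mathbf 1_{\{n\}}-\mathbf 1\big)\prec_wy.$$
By Lemma 4 and (R1), $y$ is realizable in dimension $j$ with level $(y_n/m)(\eta j/4-1)$. Since $\eta j\ge8$, this is at least the bound in (10).

*The norm is $\|y\|_\infty=-y_1$.* The first $j$ entries of $y$ are equal. Averaging the others gives
$$\frac{|y_1|}{n-j}\big(j\mathbf 1-n\mathbf 1_{[j]}\big)\prec_wy.$$
Apply Lemma 3 to $-\mathbf 1_{[j]}$ with all $p_i=1/(2n)$. By (R1), $y$ is realizable in dimension $j\lceil2/\eta\rceil\le3j/\eta$ with level $j|y_1|/(2(n-j))$. This also exceeds the bound in (10). ∎

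We can now state the main result.

**Theorem 7.** *For every $n\ge2$, every $d\ge1$ and every ambiguity set $\mathcal A\ne\Delta^n$,*
$$1-280\Big(\frac{r(\mathcal A)+1}{d}\Big)^{1/3}\ \le\ \beta_d(\mathcal A)\ \le\ \frac{d+1}{r(\mathcal A)},$$
*where the right side is infinite if $r(\mathcal A)=0$. The lower bound holds already for linear programs.*

*Proof.* The upper bound is Theorem 2. For the lower bound, set
$$r=r(\mathcal A)+1,\qquad\eta=140(r/d)^{1/3}.$$
We may assume that $\eta<1/2$. Since $\mathcal B(r)\not\subseteq\mathcal A$, separation gives a vector $z$ with $\rho_{\mathcal A}(z)<\rho_{\mathcal B(r)}(z)$. As $r\ge1$, the program of Proposition 6 has dimension at most
$$7(2\cdot432^2+1)\,r/\eta^3\le140^3r/\eta^3=d.$$
With probability at least $1-2\eta$, it satisfies $\widehat V_{\mathcal A}\le\rho_{\mathcal A}(z)<\rho_{\mathcal B(r)}(z)\le V$. ∎

Rearranging the two bounds gives the following.

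**Corollary 8.** *Let $\delta\in(0,1)$ and $c_\delta=((1-\delta)/280)^3$. The set $\mathcal B((d+1)/\delta)$ satisfies $\beta_d\le\delta$. If $c_\delta d\ge1$, every ambiguity set satisfying $\beta_d\le\delta$ contains $\mathcal B(c_\delta d-1)$.*

At fixed confidence and for large $d$, the chi-square ball is thus the smallest valid ambiguity set up to a constant factor in its radius. This holds uniformly in $n$, including when $d>n$. The constant $280$ is crude, and we do not claim that the dependence on $\delta$ is optimal for every set.

## V. Case Studies

We fix $\delta\in(0,1/2]$ and consider the three families calibrated in [1]. Let $\nu$ be uniform on $\Delta^n$. Let $\mathcal M$ be the cone of vectors with nonnegative partial sums and total sum zero.

For the *total variation* (TV) and *Kullback–Leibler* (KL) balls, we use the smallest radius satisfying their condition
$$\mathbb P[\nu\in\mathcal A+\mathcal M]\ge1-\delta.$$
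This is the radius that [1] estimates by simulation. Their CVaR set is the convex hull of the permutations of $\mu^{(\gamma)}\in\Delta^n$, whose partial sums are $[l/m-\gamma]_+$ for $l\le m$. Here $\gamma\ge1/m$ is the smallest value with $\mathbb P[\nu-\mu^{(\gamma)}\in\mathcal M]\ge1-\delta$.

The results below limit extensions of [1]. They do not contradict its point-wise theorem.

### A. Total Variation and CVaR

For these two sets, a direct example gives much better constants than Theorem 7.

**Proposition 9.** *Let $\mathcal A_n$ be the calibrated TV or CVaR set. For fixed $d>\pi\log(1/\delta)$,*
$$\liminf_{n\to\infty}\beta_d(\mathcal A_n)\ge1-\exp\Big(-\big(\sqrt{d/\pi}-\sqrt{\log(1/\delta)}\big)^2\Big).$$

*Proof.* Put $\gamma_0=\sqrt{\log(1/\delta)/(2m)}$, which lies in $[1/m,1)$ for large $n$. By (A3), $\nu-\mu^{(\gamma_0)}\in\mathcal M$ with probability at least $1-\delta$. Also, $\|\mu^{(\gamma)}-\mathbf 1/n\|_1\le2\gamma$, because the first $m$ weights are at most $1/m$ and the last is $\gamma$. Both calibrated sets therefore satisfy
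$$\max_{\mu\in\mathcal A_n}\|\mu-\mathbf 1/n\|_1\le2\gamma_0.\tag{11}$$

Let $\xi$ be uniform on $[d+1]$, and put $p=1/(d+1)$. Take $\Theta=\Delta^{d+1}$, $\ell=-\theta_\xi$ and $b=0$, so that $V=-p$. Let $N_c$ be the count in cell $c$, and spread $\theta$ uniformly over the cells with $N_c/n>p$. By (11), its proxy cost is below $V$ whenever
$$\sum_c[N_c/n-p]_+>\gamma_0.$$
After multiplication by $2\sqrt n$, the right side tends to $\sqrt{2\log(1/\delta)}$. The left side converges in law to $\|G\|_1/\sqrt{d+1}$, where $G$ is standard Gaussian on the hyperplane $\sum_cG_c=0$. This is a $1$-Lipschitz function of $G$ with mean $\sqrt{2d/\pi}$. Gaussian concentration finishes the proof. ∎

For example, with $\delta=0.2$ and $d=21$, the failure probability exceeds $0.82$ for all large $n$.

### B. Kullback–Leibler Divergence

The KL calibration is more conservative in terms of inradius, and this lets it tolerate a slowly growing number of variables.

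**Proposition 10.** *For the calibrated KL ball $\mathcal A_n$, the inradius has order $d_n^\star=\log n/\log\log n$. Consequently,*
$$\beta_{d_n}(\mathcal A_n)\to\begin{cases}0&\text{if }d_n/d_n^\star\to0,\\[2pt]1&\text{if }d_n/d_n^\star\to\infty.\end{cases}$$

*Proof.* Let $\phi(w)=w\log w-w+1$. The ball is $\{\mu:\sum_i\phi(n\mu_i)\le n\alpha_n\}$, and Lemma 13 gives $n\alpha_n\sim\frac12\log n$.

We have $\phi(w)\le2(w-1)^2/w$ for $w\le2$, and $\phi(w)\le4(\log w)(w-1)^2/w$ for $w\ge2$. Every $\mu\in\mathcal B(r)$ has $n\mu_i\le r+2$. Hence $\sum_i\phi(n\mu_i)\le4r\log(r+2)$ on $\mathcal B(r)$. This bounds the inradius from below by a multiple of $d_n^\star$.

For the other direction, let $s\le m/2$. Take $n\mu_n=1+s$ and $n\mu_i=1-s/m$ for $i\le m$. Then $\chi^2(\mu)\le2s$, while $\sum_i\phi(n\mu_i)\ge\phi(1+s)$. For $s=d_n^\star$ we have $\phi(1+s)\sim\log n$, so $\mu\notin\mathcal A_n$ for large $n$. Thus $r(\mathcal A_n)\le2d_n^\star$. The two limits follow from Theorems 2 and 7. ∎

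### C. The Cost of the Minimizer

Theorem 2 bounds the optimal value. The next example shows that the optimal value cannot be replaced by the true cost of the minimizer.

We use the narrow convex bumps on a disk with which Feldman [11] showed that some empirical risk minimizer can overfit in dimension two. Unique overfitting minimizers are known in dimension proportional to the sample size [12], and encoding the sample in the decision is a familiar device in that literature. Here the dimension is two, the minimizer is unique with high probability, and the ambiguity set is arbitrary. No bound is imposed on the Lipschitz constant.

**Proposition 11.** *Let $a=1/n+\frac12\max_{\mu\in\mathcal A}\|\mu-\mathbf 1/n\|_1$, and suppose that $a<1$. For every $\varepsilon\in(0,1)$, there is a convex program on the unit disk, with losses in $[0,1]$ and $b=1$, such that*
$$V\le\varepsilon,\qquad\widehat V_{\mathcal A}\le a+\varepsilon,\qquad\mathbb EL(\hat\theta)\ge1-a-\varepsilon.$$
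*Here $\hat\theta$ is any measurable minimizer of the proxy cost. The minimizer is unique with probability at least $1-\varepsilon$.*

*Proof.* Let $\xi$ be uniform on $[N]$, with $N\ge2n^2/\varepsilon$. Call a sample $s\in[N]^m$ *simple* if its labels are distinct. The sample is simple except with probability at most $m^2/N$.

The convex function $x\mapsto\rho_{\mathcal A}(x,1)$ on $\mathbb R^m$ is differentiable almost everywhere. We can therefore choose $0<c_1<\dots<c_N<\varepsilon/2$ so that it is differentiable at $(c_{s_1},\dots,c_{s_m})$ for every simple $s$. Its gradient $g^s$ there consists of the first $m$ weights of a maximizing $\mu$. By permutation invariance, a larger label receives at least as much weight as a smaller one.

Let $T(s)$ be the set of labels with positive weight. Every $\mu\in\mathcal A$ has at most $na-1$ zero weights. With $\kappa=\lfloor na\rfloor\in[m]$, it follows that $T(s)$ is nonempty and $\min T(s)\le s_{(\kappa)}$.

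Choose $v_1,\dots,v_N\in\mathbb R^2$ so that the vectors $W^s=\sum_ig_i^sv_{s_i}$ are nonzero, and are nonparallel whenever the sets $T(s)$ differ. A generic choice works. Indeed, nonzero weight vectors on $[N]$ with different supports are linearly independent, so each relevant determinant is a nonzero polynomial in the $v_l$.

Consider first the loss
$$\ell^0(\theta,\xi)=c_\xi+\zeta\langle\theta,v_\xi\rangle.$$
For a simple sample, the subgradients of the proxy cost, divided by $\zeta$, converge to $W^s$ uniformly on the disk as $\zeta\downarrow0$. For small $\zeta$, all minimizers therefore lie on the unit circle. They form a convex set, so there is only one. By the optimality condition, it tends to $-W^s/\|W^s\|_2$. Fix $\zeta$ so small that $0\le\ell^0\le\varepsilon/2$ and simple samples with different sets $T(s)$ have different minimizers.

List the distinct minimizers as $\theta^1,\dots,\theta^R$. Let $S_k$ contain every label occurring in a simple sample with minimizer $\theta^k$. All such samples share one set $T$, and their remaining labels lie below $\min T$. For each such sample $s$, therefore,
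$$|S_k|\le m+s_{(\kappa)}.\tag{12}$$
Now define
$$\ell(\theta,\xi)=\ell^0(\theta,\xi)+(1-\varepsilon/2)\max_{k:\,\xi\notin S_k}\big[1-\Lambda(1-\langle\theta,\theta^k\rangle)\big]_+,$$
where an empty maximum is zero. Take $\Lambda\ge1$ so large that the $k$th bracket vanishes at every $\theta^{k'}$ with $k'\ne k$. The loss is convex and lies in $[0,1]$. The added term vanishes at $\theta=0$, and $\mu_n\le a$ on $\mathcal A$. This proves the first two inequalities.

For a simple sample with minimizer $\theta^k$ under $\ell^0$, the added term vanishes at $\theta^k$ on every sampled label and is nonnegative elsewhere. So $\theta^k$ remains the unique minimizer. By (12),
$$L(\theta^k)\ge1-\varepsilon/2-(m+s_{(\kappa)})/N.$$
Writing $\xi=\lceil NU\rceil$ with $U$ uniform gives $\mathbb E\xi_{(\kappa)}\le N\kappa/n+1\le Na+1$. Allowing for samples that are not simple,
$$\mathbb EL(\hat\theta)\ge1-\frac\varepsilon2-a-\frac{m^2+m+1}{N}\ge1-a-\varepsilon.\qquad∎$$

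For all three calibrations of [1], $a\to0$ as $n\to\infty$. This follows from (11) for TV and CVaR, and from Lemma 13 and Pinsker's inequality for KL. There is therefore a sequence of two-dimensional programs on which the predicted cost tends to zero while the expected true cost of the selected decision tends to one.

## Appendix A. Preliminaries

### Majorization

A convex, symmetric, entrywise nondecreasing function is monotone under $\prec_w$ [13]. This applies to every $\rho_{\mathcal A}$. Averaging some entries of a vector, or decreasing them, produces a vector that is smaller under $\prec_w$.

**Lemma 12.** *Write $N_x(t)=|\{i:x_i>t\}|$. Suppose that $y,z\in\mathbb R^n$ and $M\ge1$ satisfy, for all $t$,*
$$N_y(t)\le MN_z(t),\qquad n-N_y(t)\le M(n-N_z(t)).$$
*Then $y-\bar y\mathbf 1\prec_wM(z-\bar z\mathbf 1)$.*

*Proof.* The sum of the $l$ largest entries of $x-\bar x\mathbf 1$ is
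$$\int_{\mathbb R}\Big(\min\{N_x(t),l\}-\frac lnN_x(t)\Big)dt=\frac1n\int_{\mathbb R}\min\big\{(n-l)N_x(t),\ l(n-N_x(t))\big\}\,dt.$$
The last integrand for $y$ is at most $M$ times that for $z$. ∎

### Probability Inequalities

Let $\widehat F_N$ be the empirical distribution function of $N$ iid uniform variables on $[0,1]$. Daniels' inequality [14] states that, for $H\ge1$,
$$\mathbb P\big[\widehat F_N(t)>Ht\text{ for some }t\in[0,1]\big]\le1/H.\tag{A1}$$
By the quantile transform, it applies to either tail of any distribution.

For $m$ uniform samples, $U_{(i)}/i$ is the average of the first $i$ of $n$ exchangeable spacings. It is thus a nonnegative reverse martingale with mean $1/n$. Doob's maximal inequality gives
$$\mathbb P\big[U_{(i)}>i/(\eta n)\text{ for some }i\in[m]\big]\le\eta.\tag{A2}$$
Massart's inequality [15] states that, for $\gamma>0$ with $e^{-2m\gamma^2}\le1/2$,
$$\mathbb P\big[\sup_{t\in[0,1]}(\widehat F_m(t)-t)>\gamma\big]\le e^{-2m\gamma^2}.\tag{A3}$$

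We use two further inequalities from [16]. If $T$ is a square integrable function of independent variables and $T_i$ does not depend on the $i$th, then $\operatorname{Var}T\le\sum_i\mathbb E(T-T_i)^2$ (Efron–Stein). A $1$-Lipschitz function of a standard Gaussian vector falls at least $s>0$ below its mean with probability at most $e^{-s^2/2}$.

## Appendix B. The Kullback–Leibler Radius

We use the classical description of the convex minorant of an $n$-step random walk with iid continuous increments [17]. Its unordered face lengths are distributed as the cycle lengths of a uniform permutation of $[n]$. Given these lengths, the face increments are independent sums of the corresponding numbers of steps. Groeneboom and Pyke [18] used this structure for closely related statistics.

**Lemma 13.** *For fixed $\delta\in(0,1)$, the calibrated KL radius satisfies $n\alpha_n/\log n\to1/2$.*

*Proof.* Put $I(\mu)=\frac1n\sum_i\phi(n\mu_i)$, with $\phi(w)=w\log w-w+1$. Then $\alpha_n$ is the $(1-\delta)$-quantile of
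$$\min\{I(\mu):\mu\in\Delta^n,\ \nu-\mu\in\mathcal M\}.$$
Let $\mu^*$ be the vector of slopes of the greatest convex minorant of the partial sums of $\nu$. It is feasible. The vector $\lambda=\nabla I(\mu^*)$ is nondecreasing and constant on faces. For every feasible $\mu$, therefore,
$$I(\mu)-I(\mu^*)\ge\langle\lambda,\mu-\mu^*\rangle=\langle\lambda,\mu-\nu\rangle\ge0,$$
where the last step is summation by parts. So $\mu^*$ attains the minimum.

Represent $\nu$ by $n$ independent standard exponentials divided by their sum $G$. Let $l_c$ and $G_c$ be the face lengths and increments of the unnormalized walk. Direct substitution gives
$$G\,I(\mu^*)=\sum_cl_c\,\phi(G_c/l_c)-n\,\phi(G/n).\tag{13}$$
If $\Gamma_l$ is a sum of $l$ independent standard exponentials, then $W_l=l\phi(\Gamma_l/l)$ satisfies $0\le W_l\le(\Gamma_l-l)^2/l$. Hence $\mathbb EW_l^2\le9$. The central limit theorem and uniform integrability give $\mathbb EW_l\to1/2$.

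A uniform permutation has $(1+o_{\mathbb P}(1))\log n$ cycles, and its expected number of cycles of length $l\le n$ is $1/l$. Chebyshev's inequality, conditional on the lengths, now shows that the sum in (13) is $(\frac12+o_{\mathbb P}(1))\log n$. The last term of (13) is bounded in probability, and $G/n\to1$ in probability. Thus $nI(\mu^*)/\log n\to1/2$ in probability, and every fixed quantile has the same limit. ∎
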